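\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\id}{\mathds{1}}
\newcommand{\hs}{\mathcal H}
\newcommand{\ent}[2]{D(#1\|#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[A short proof of superadditivity for general states]{A short proof of the superadditivity of quantum relative entropy for general states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantum relative entropy is superadditive when its second argument is a product state. Capel, Lucia and P\'erez-Garc\'ia showed that any two states of a finite dimensional bipartite system satisfy
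$\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\le(1+2h)\,\ent{\rho_{AB}}{\sigma_{AB}}$,
where $h$ is the operator norm of $(\sigma_A\otimes\sigma_B)^{-1/2}\sigma_{AB}(\sigma_A\otimes\sigma_B)^{-1/2}-\id$. We give a short proof of this theorem, with the same constant. We mix each state with the product of its marginals and add up four standard entropy inequalities. The only nontrivial inputs are monotonicity under the partial trace, Pinsker's inequality and operator monotonicity of the logarithm. Lieb's three-matrix inequality, the integral formulas and the weighted $L^p$ spaces of the original proof are not needed.
\end{abstract}

\maketitle

\section{Introduction and notation}

Let $\rho$ and $\sigma$ be states on a finite dimensional Hilbert space. Their \emph{quantum relative entropy} is $\ent\rho\sigma=\tr[\rho(\log\rho-\log\sigma)]$, with the value $+\infty$ unless $\supp\rho\subseteq\supp\sigma$. On a bipartite space $\hs_{AB}=\hs_A\otimes\hs_B$ it is \emph{superadditive} with respect to product states:
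\begin{equation}\label{eq:product}
\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\le\ent{\rho_{AB}}{\sigma_A\otimes\sigma_B}.
\end{equation}
If the reference state $\sigma_{AB}$ is correlated, monotonicity under the two partial traces still bounds the left-hand side by $2\ent{\rho_{AB}}{\sigma_{AB}}$. Capel, Lucia and P\'erez-Garc\'ia proved that the factor $2$ can be replaced by one that is close to $1$ when the correlations are weak.

\begin{theorem}[\cite{CLP}]\label{thm:main}
Let $\rho_{AB}$ and $\sigma_{AB}$ be states on a finite dimensional space $\hs_A\otimes\hs_B$. Then
\[
\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\le\bigl(1+2\norm{H(\sigma_{AB})}_\infty\bigr)\,\ent{\rho_{AB}}{\sigma_{AB}},
\]
where
\[
H(\sigma_{AB})=(\sigma_A\otimes\sigma_B)^{-1/2}\,\sigma_{AB}\,(\sigma_A\otimes\sigma_B)^{-1/2}-\id_{AB}.
\]
If a marginal of $\sigma_{AB}$ is singular, $H(\sigma_{AB})$ is formed on $\supp\sigma_A\otimes\supp\sigma_B$.
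\end{theorem}

The theorem is a quantum version of an inequality of Cesi \cite{Cesi} and of Dai Pra, Paganoni and Posta \cite{DPP}, who used it to study the convergence to equilibrium of classical spin systems. It is equivalent to a quasi-factorization of the relative entropy \cite{CLP2}, and it has been adapted, with additive errors, to other settings \cite{BCR,BCP}. Different methods give approximate tensorization for conditional expectations \cite{GR,LaR}. These do not apply directly here, because a full-rank $\sigma_{AB}$ is preserved by a conditional expectation onto a tensor factor only if it is a product. See \cite{LC} for a recent survey.

The proof in \cite{CLP} bounds an error term by Lieb's three-matrix inequality \cite{Lieb}, which brings in the derivative of the matrix logarithm. A cancellation property of this derivative is then computed from an integral formula of Sutter, Berta and Tomamichel \cite{SBT}. Its norm is estimated by duality and a contraction lemma in weighted non-commutative $L^p$ spaces. The argument also uses Pinsker's inequality and the monotonicity of the relative entropy.

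The purpose of this note is to show that these last two tools suffice, together with the operator monotonicity of the logarithm. We move $\rho_{AB}$ and $\sigma_{AB}$ towards the products of their marginals, which leaves the marginals unchanged, and compare relative entropies along the way. No matrix function has to be differentiated or represented as an integral. We are not aware of an earlier proof of Theorem~\ref{thm:main} along these lines.

Some of the ideas are borrowed. The aim of bounding the error by $\norm{\rho_A-\sigma_A}_1\norm{\rho_B-\sigma_B}_1$, and the final use of Pinsker's inequality, come from \cite{CLP} and its classical predecessors. Passing to the endpoint of a segment in a convexity inequality is the device by which Lieb \cite{Lieb} derived the three-matrix inequality from a concavity theorem, and Tropp \cite{Tropp} derived that theorem from the joint convexity of the relative entropy. We apply the device to the relative entropy itself. Operator monotonicity of the logarithm is a known route to versions of the theorem with an additive error \cite[Section 5.2]{LC}.

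\subsection{Notation}

All Hilbert spaces are finite dimensional and logarithms are natural. A \emph{state} is a positive semidefinite operator of trace one, and $\rho_A=\tr_B\rho_{AB}$, $\rho_B=\tr_A\rho_{AB}$ are the \emph{marginals} of $\rho_{AB}$. We write $\norm{\cdot}_1$ for the trace norm and $\norm{\cdot}_\infty$ for the operator norm. They satisfy $|\tr[XY]|\le\norm X_1\norm Y_\infty$ (H\"older's inequality) and $\norm{X\otimes Y}_1=\norm X_1\norm Y_1$.

\subsection{Relative entropy}

We need three textbook properties \cite{OP}. Only the first is deep, and we recall how the other two follow from it.

\begin{prop}\label{prop:basic}
The relative entropy of states has the following properties.
\begin{enumerate}
\item \textbf{Monotonicity.} $\ent{\rho_{AB}}{\sigma_{AB}}\ge\ent{\rho_A}{\sigma_A}\ge0$, and likewise for $B$.
\item \textbf{Joint convexity.} For $0<t<1$,
\[
\ent{(1-t)\rho'+t\rho}{(1-t)\sigma'+t\sigma}\le(1-t)\ent{\rho'}{\sigma'}+t\ent{\rho}{\sigma}.
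\]
\item \textbf{Superadditivity.} Inequality \eqref{eq:product} holds, with equality if $\rho_{AB}=\rho_A\otimes\rho_B$.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), see \cite{Lindblad}; non-negativity is the case in which the whole system is traced out. For (2), apply (1) to the block diagonal states $(1-t)\rho'\oplus t\rho$ and $(1-t)\sigma'\oplus t\sigma$, tracing out the block index. For (3), the right-hand side of \eqref{eq:product} equals the left-hand side plus $\ent{\rho_{AB}}{\rho_A\otimes\rho_B}\ge0$, since the logarithm of a tensor product is a sum.
\end{proof}

\section{Proof of main result}

We may assume that $\ent{\rho_{AB}}{\sigma_{AB}}<\infty$. Both states are then supported in $\supp\sigma_A\otimes\supp\sigma_B$. After restricting to this space, $\pi:=\sigma_A\otimes\sigma_B$ is invertible. We abbreviate
\[
D=\ent{\rho_{AB}}{\sigma_{AB}},\qquad D_A=\ent{\rho_A}{\sigma_A},\qquad D_B=\ent{\rho_B}{\sigma_B},\qquad h=\norm{H(\sigma_{AB})}_\infty.
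\]
For $0<t<1/(1+h)$, define
\[
\rho_t=(1-t)\,\rho_A\otimes\rho_B+t\,\rho_{AB},\qquad
\sigma_t=(1-t)\,\pi+t\,\sigma_{AB},\qquad
K_t=\log\sigma_t-\log\pi.
\]
The state $\rho_t$ has marginals $\rho_A,\rho_B$. The state $\sigma_t$ has marginals $\sigma_A,\sigma_B$, and it is invertible because $\sigma_t\ge(1-t)\pi$.

The proof has three steps. The first bounds $D_A+D_B-D$ by evaluating $K_t$ in four states.

\begin{step}\label{step:1}
Let $X_t=\rho_t+\sigma_t-\rho_A\otimes\sigma_B-\sigma_A\otimes\rho_B$. Then
\[
t\,(D_A+D_B-D)\le\tr[X_tK_t].
\]
\end{step}

\begin{proof}
For every state $\tau$, the definition of the relative entropy gives
\[
\tr[\tau K_t]=\ent{\tau}{\pi}-\ent{\tau}{\sigma_t}.
\]
By superadditivity, $\ent{\rho_t}{\pi}\ge D_A+D_B$. By joint convexity, $\ent{\rho_t}{\sigma_t}\le(1-t)(D_A+D_B)+tD$. This proves the first of the following inequalities, and the other three hold by monotonicity:
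\begin{align*}
\tr[\rho_tK_t]&=\ent{\rho_t}{\pi}-\ent{\rho_t}{\sigma_t}\ge t\,(D_A+D_B-D),\\
\tr[\sigma_tK_t]&=\ent{\sigma_t}{\pi}\ge0,\\
-\tr[(\rho_A\otimes\sigma_B)K_t]&=\ent{\rho_A\otimes\sigma_B}{\sigma_t}-D_A\ge0,\\
-\tr[(\sigma_A\otimes\rho_B)K_t]&=\ent{\sigma_A\otimes\rho_B}{\sigma_t}-D_B\ge0.
\end{align*}
Their sum is the claim.
\end{proof}

The second step shows that $K_t$ is small. It uses the operator monotonicity of the logarithm \cite[Chapter V]{Bhatia}: if $0<Y\le Z$, then $\log Y\le\log Z$.

\begin{step}\label{step:2}
$\norm{K_t}_\infty\le-\log(1-th)$.
\end{step}

\begin{proof}
Since $\sigma_t=\pi^{1/2}\bigl(\id+tH(\sigma_{AB})\bigr)\pi^{1/2}$, we have $(1-th)\,\pi\le\sigma_t\le(1+th)\,\pi$. Taking logarithms gives
\[
\log(1-th)\,\id\le K_t\le\log(1+th)\,\id,
\]
and $\log(1+th)\le-\log(1-th)$.
\end{proof}

In the last step we let $t$ tend to zero and apply Pinsker's inequality \cite{OP}, which says that $\norm{\rho-\sigma}_1^2\le2\ent\rho\sigma$ for all states $\rho,\sigma$.

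\begin{step}\label{step:3}
$D_A+D_B-D\le2h\sqrt{D_AD_B}\le2hD$.
\end{step}

\begin{proof}
By Steps~\ref{step:1} and~\ref{step:2} and H\"older's inequality,
\[
D_A+D_B-D\le\frac{-\log(1-th)}{t}\,\norm{X_t}_1.
\]
As $t\downarrow0$, the fraction tends to $h$ and $X_t$ tends to $(\rho_A-\sigma_A)\otimes(\rho_B-\sigma_B)$. Hence
\[
D_A+D_B-D\le h\,\norm{\rho_A-\sigma_A}_1\norm{\rho_B-\sigma_B}_1\le2h\sqrt{D_AD_B}.
\]
Finally, $D_A\le D$ and $D_B\le D$ by monotonicity.
\end{proof}

Step~\ref{step:3} gives $D_A+D_B\le(1+2h)D$, and Theorem~\ref{thm:main} is proved.

\begin{remark}
The two proofs can be matched as follows. As $t\downarrow0$, the operator $K_t/t$ converges to the operator called $L(\sigma_{AB})$ in \cite{CLP}, although we never use this. The first of our four inequalities replaces the application of Lieb's inequality. The other three replace the cancellation lemma proved there with the formula of \cite{SBT}. Step~\ref{step:2} replaces the argument in weighted $L^p$ spaces.
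\end{remark}

\begin{remark}
Using $2\sqrt{D_AD_B}\le D_A+D_B$ in Step~\ref{step:3} gives
\[
(1-h)(D_A+D_B)\le D,
\]
which is stronger than Theorem~\ref{thm:main} for $0<h<1/2$. This form can also be read off from the estimates in \cite{CLP}.
\end{remark}

\section{Conclusion}

We have proved the superadditivity theorem of \cite{CLP} for all pairs of finite dimensional bipartite states, with its original constant. The one deep ingredient is the monotonicity of the relative entropy, which the original proof also uses and which already underlies the bound with the factor $2$. Non-commutativity causes no further difficulty once the states are mixed with the products of their marginals. The marginals stay fixed, so the standard entropy inequalities apply at every point of the segment, and at its product endpoint the error term factorizes.

\end{document}
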